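# On the Choice of Outlier Space in Robust High Dimensional Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse outlier variables can enter a generalized linear model in the *parameter space*, which gives a convex program, or in the *output space*, which gives a non-convex program containing a free function $B$. We show that neither approach dominates the other. The covariates are standard Gaussian, the parameter is $s$-sparse with norm $R\ge1$, and an adversary replaces $k$ of the $n$ responses.

For logistic regression, we find a $B$ that makes the output space estimator exactly Fisher consistent. When $n\gtrsim R(k+s\log np)$, we bound its $\ell_2$ error and attain the same bound in $O(\log n)$ gradient steps. The bound is minimax optimal if also $p\ge\max(n,s^2)$, $s\ge2$, $k\ge s\log np$ and $R^2\ge\log(n/k)$. Outliers then cost $R^2k/n$, whereas every convex margin loss pays $\min(R,R^3k/n)$, already for $p=1$.

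For Poisson regression with large $R$, the order is reversed. The convex estimator has error $O(e^{-cR})$ under a small constant fraction of outliers, once $n\gtrsim s\log 2p$. A vanishing fraction defeats the output space estimator for every regular convex $B$, already for $p=1$, provided $\log n\le e^R$.

## 1 Introduction

A common way to protect a regression against gross errors is to give each observation its own error variable and to penalize these variables so that few are non-zero. For generalized linear models (GLMs), Yang *et al.* [2013] observed that the variable can be added either to the natural parameter or to the response. They concluded from their upper bounds that the second, non-convex, approach is statistically better.

Two things in that work are left unexplained. The output space objective contains a function $B$ that may be chosen freely, and discussion of the choice is deferred. Also, the simulations favor the output space for logistic regression but the parameter space for Poisson regression. We therefore ask: *what is the right $B$, and once both approaches are tuned as well as possible, can either do something that the other cannot?* The answer appears when we track the signal strength $R=\|\theta^\star\|_2$, which their analysis holds constant.

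**Existing Research: Outlier Variables and Robust Losses.** In the linear model, $\ell_1$ penalized outlier variables give Huber's loss [She and Owen, 2011], which is nearly minimax optimal [Dalalyan and Thompson, 2019]. Lee *et al.* [2012] and Tibshirani and Manning [2013] use the parameter space version for classification. Error bounds for corrupted GLMs [Prasad *et al.*, 2020; Awasthi *et al.*, 2022] do not determine the dependence on $R$. Baraud and Chen [2024] give Hellinger bounds for any signal strength, using an estimator not known to be tractable. In our logistic setting these yield an outlier term $\sqrt{R^3k/n}$.

Bounded Fisher consistent losses for logistic regression are classical [Bianco and Yohai, 1996; Reid and Williamson, 2010]. So are the facts that outliers shrink the maximum likelihood estimate [Croux *et al.*, 2002] and that label noise defeats convex losses on specially constructed designs [Long and Servedio, 2010].

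**Existing Research: Strong Signals.** For *clean* logistic data with Gaussian covariates, the role of $R$ has been worked out by Kuchelmeister and van de Geer [2023], Hsu and Mazumdar [2024], Chardon *et al.* [2024] and Chen and Mazumdar [2026]. The last of these obtains the optimal rate $\sqrt{R^3/n}$ for the norm. Matsumoto and Mazumdar [2025] estimate a sparse direction from clean data, and Lerasle and Roche [2026] treat clean Poisson data. Methods for halfspaces with adversarial labels [Awasthi *et al.*, 2017; Matsumoto and Mazumdar, 2024] estimate only the direction, and count the logistic noise itself as corruption. We know of no previous optimal rate in $(n,p,s,k,R)$ jointly.

Our contributions are as follows.

1. For logistic regression, we describe all Fisher consistent choices of a regular convex $B$ on $[0,1]$. One is the conjugate of a Gaussian smoothing of the log-partition function.
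2. We bound the error of the resulting estimator, prove a lower bound that matches it in the regime stated in the abstract, and give a fast algorithm that needs neither $R$ nor $k$.
3. We separate the two approaches in both directions. The negative results hold for every tuning and are proved for $p=1$.

The table gives the orders of magnitude, under the conditions of the theorems cited. "Fails" means an error of order $R$.

| | Parameter space | Output space |
|---|---|---|
| Logistic | fails at $k\asymp n/R^2$ (Theorem 2) | works up to $k\asymp n/R$ (Theorem 4) |
| Poisson | works up to $k\asymp n$ (Theorem 1) | fails at $k\asymp ne^{-c\min(R^2,\log n)}$ (Theorem 6) |

## 2 Problem Statement and Setup

Given $x_i$, the clean response $\bar y_i\in\mathcal Y$ follows an exponential family with natural parameter $\eta_i=\langle\theta^\star,x_i\rangle$ and log-partition function $A$.

**Examples.** In logistic regression, $\mathcal Y=\{0,1\}$ and $A(t)=\log(1+e^t)$, and we write $\sigma=A'$. In Poisson regression, $\mathcal Y=\{0,1,2,\dots\}$ and $A(t)=e^t$.

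**Assumption 1.** *The pairs $(x_i,\bar y_i)$ are i.i.d., with $x_i\sim N(0,I_p)$, $\|\theta^\star\|_0\le s$ and $R=\|\theta^\star\|_2\ge1$. A possibly randomized adversary sees $\theta^\star$ and all the data, and replaces at most $k$ responses by elements of $\mathcal Y$. We observe the resulting pairs $(x_i,y_i)$.*

This assumption is in force throughout. Since $k$ is only an upper bound, we take $k\ge1$. We write $d=s\log(np)$.

Minimizing the two objectives of Yang *et al.* [2013] over the outlier variables gives the losses

$$\ell_{\rm par}(t,y)=\inf_e\big\{A(t+e)-y(t+e)+\lambda|e|\big\},$$

$$\ell_{\rm out}(t,y)=\inf_e\big\{B(y-e)-(y-e)t+A(t)+\lambda|e|\big\}.$$

Here $\lambda>0$ is $\sqrt n\,\lambda_{n,e}$ in their notation. We omit their norm constraints on $e$, since we do not bound the size of the outliers.

Call $B$ *regular* if it is closed and convex, its conjugate $B^*$ is finite and differentiable, and $b=(B^*)'$ satisfies $b(t)\ge\min(t,0)$. Their quadratic choice $z^2/2$ is regular, as are the Poisson likelihood choice $\log\Gamma(1+z)$ and $B=A^*$.

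Let $\operatorname{clip}(y;l,u)$ be the point of $[l,u]$ nearest to $y$. The optimality conditions for $e$ give

$$\partial_t\ell_{\rm par}=\operatorname{clip}\big(A'(t)-y;-\lambda,\lambda\big),\qquad \partial_t\ell_{\rm out}=A'(t)-\operatorname{clip}\big(y;b(t-\lambda),b(t+\lambda)\big).\tag{1}$$

For $p=1$, a *penalty* is an even function $P:\mathbb R\to[0,\infty]$ that is finite at $0$ and nondecreasing in $|\theta|$. This covers $\ell_1$ and $\ell_0$ penalties and norm constraints.

The positive constants $c,C,C_0$ are absolute, except that in Theorems 4 and 7 and their proofs they depend on $\lambda$.

## 3 Outlier variables in the parameter space

By (1), this approach limits every observation to the same influence $\lambda$. That suits Poisson regression, where the responses range over many orders of magnitude.

### 3.1 $\ell_2$ Error Bound for Poisson Regression

**Theorem 1.** *In Poisson regression, let $R\ge C$, $n\ge Cs\log(2p)$ and $k\le cn$. Take $\lambda=1$. With probability at least $1-Ce^{-cn}$, every minimizer of*

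$$\frac1n\sum_i\ell_{\rm par}(\langle\theta,x_i\rangle,y_i)+\frac{\|\theta\|_1}{10\sqrt s}$$

*satisfies $\|\widehat\theta-\theta^\star\|_2\le Ce^{-cR}$.*

The proof compares the program with $\ell_1$ regression under sparse errors, as studied by Karmalkar and Price [2019]. All proofs are in the appendix.

### 3.2 Lower Bound for Logistic Regression

In logistic regression, $\ell_{\rm par}(t,y)$ is a convex function of the margin $(2y-1)t$. The next theorem applies to all such losses.

**Theorem 2.** *In logistic regression, let $p=1$, $R_0\ge2$ and $1\le k\le cn$. Let $\phi:\mathbb R\to\mathbb R$ be convex and let $P$ be a penalty; both may depend on $(n,k,R_0)$. Let $\widehat\theta$ be a minimizer of least absolute value of*

$$\frac1n\sum_i\phi\big((2y_i-1)\theta x_i\big)+P(\theta),$$

*with non-existence counted as infinite error. For some $\theta^\star\in[R_0/2,R_0]$ and some adversary, with probability at least $1/3$,*

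$$|\widehat\theta-\theta^\star|\ge c\min\{R_0,\;R_0^3k/n\}.$$

**Remarks.** The loss need not be Fisher consistent, so accepting some bias does not help. Neither does replacing $\lambda|e|$ by another even convex function. The theorem does not cover losses with additional covariate weights.

## 4 Outlier variables in the output space

Call $B$ *Fisher consistent* if, for every $t$, the score $\partial_t\ell_{\rm out}(t,Y)$ has mean zero when $Y$ has natural parameter $t$. In logistic regression the quadratic $B$ fails this test for every $\lambda$, because its score is negative for both labels when $t>1+\lambda$.

**Theorem 3.** *In logistic regression, fix $\lambda>0$, let $Z\sim N(0,1)$, and define $B_\lambda$ through its conjugate,*

$$B_\lambda^*(t)=\mathbb E\,A\big(t+\sqrt{2\lambda}\,Z\big).$$

*Then $B_\lambda$ is regular and Fisher consistent. A regular $B$ with domain in $[0,1]$ is Fisher consistent if and only if*

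$$b(t)=\mathbb E\,\sigma\big(t+\sqrt{2\lambda}\,Z\big)+e^{-t^2/(4\lambda)}\chi(t)$$

*for a function $\chi$ with $\chi(t+2\lambda)=-\chi(t)$. In that case*

$$\partial_t\ell_{\rm out}(t,y)=w(t)\big(\sigma(t)-y\big),\qquad w(t)=b(t+\lambda)-b(t-\lambda).\tag{2}$$

For $B_\lambda$ the weight $w(t)$ is of order $e^{-|t|}$. A flipped label far from the decision boundary therefore has almost no influence.

### 4.1 $\ell_2$ Error Bound for Logistic Regression

Fix any $\lambda>0$, take $B=B_\lambda$, and put $\mathcal L(\theta)=\frac1n\sum_i\ell_{\rm out}(\langle\theta,x_i\rangle,y_i)$. The loss is very flat along $\theta^\star$, so we impose sparsity by a constraint that does not shrink the norm:

$$\widehat\theta\in\operatorname{argmin}\{\mathcal L(\theta):\ \|\theta\|_0\le s,\ \|\theta\|_2\le n\}.\tag{3}$$

**Theorem 4.** *In logistic regression, let $n\ge C_0R(k+d)$ and $\delta\in[1/n,1/2]$. With probability at least $1-\delta$, every solution of (3) satisfies*

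$$\|\widehat\theta-\theta^\star\|_2\le C\left(\sqrt{\frac{Rd}n}+\sqrt{\frac{R^3\log(1/\delta)}n}+\frac{R^2(k+d)}n+\frac{Rk}n\sqrt{\log\frac n{Rk}}\right).\tag{4}$$

**Theorem 5.** *In logistic regression, let $R_0\ge2$, $s\ge2$, $p\ge\max(n,s^2)$ and $n\ge C_0R_0(k+d)$. For every estimator there are an $s$-sparse $\theta^\star$ with norm in $[R_0/2,R_0]$ and an adversary such that, with probability at least $1/4$,*

$$\|\widehat\theta-\theta^\star\|_2\ge c\left(\sqrt{\frac{R_0d}n}+\sqrt{\frac{R_0^3}n}+\frac{R_0^2k}n\right).$$

**Remarks.** If in addition $k\ge d$ and $R_0^2\ge\log(n/k)$, the two bounds agree up to constants at fixed confidence. Outside this regime we do not claim that the term $R^2d/n$ or the last term of (4) is necessary. For dense clean data, Chen and Mazumdar [2026] remove the analogue of the former by debiasing.

Theorem 2 permits the constraints used in (3). The gap between $R^2k/n$ and $R^3k/n$ is therefore due to the loss.

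### 4.2 Lower Bound for Poisson Regression

To follow the Poisson mean, $b$ must grow exponentially. The clipping interval in (1) then widens exponentially too, and a few extreme observations outweigh all the others. No regular $B$ avoids this.

**Theorem 6.** *In Poisson regression, let $p=1$, $R\ge C$, $C\le\log n\le e^R$ and*

$$k\ge n\exp\{-c\min(R^2,\log n)\}.$$

*Take any regular $B$, any $\lambda>0$ and any penalty $P$, all possibly depending on $(n,k,R)$. For some $\theta^\star\in\{-R,R\}$ and some adversary, with probability at least $1/3$, no global minimizer of $\frac1n\sum_i\ell_{\rm out}(\theta x_i,y_i)+P(\theta)$ lies within $R/2$ of $\theta^\star$.*

## 5 A Fast Gradient Method for the Logistic Output Space Objective

The curvature of $\mathcal L$ is of order $R^{-3}$ along $\theta^\star$ and $R^{-1}$ across it, so we take gradient steps in polar coordinates. For $\theta=\rho u$ with $\|u\|_2=1$, put

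$$g_\perp=(I-uu^\top)\nabla\mathcal L(\theta),\qquad g_r=\rho^2\langle u,\nabla\mathcal L(\theta)\rangle.$$

Let $H$ keep the $s'$ entries of largest magnitude and set the others to zero. Start from $\rho^0=1$ and the unit vector $u^0$ proportional to $H\big(\sum_i(y_i-\frac12)x_i\big)$. Then iterate

$$u^{j+1}=\frac{H(u^j-g_\perp)}{\|H(u^j-g_\perp)\|_2},\qquad \rho^{j+1}=\rho^j\exp(-\gamma g_r),\tag{5}$$

with both gradients evaluated at $\rho^ju^j$.

**Theorem 7.** *There are constants $\gamma>0$ and $C_1\in\mathbb N$, depending only on $\lambda$, such that the following holds for $s'=C_1s$. Under the conditions of Theorem 4, with probability at least $1-\delta$, every iterate $\rho^ju^j$ with $j\ge C\log n$ satisfies (4).*

Each step takes $O(np)$ arithmetic operations and $n$ evaluations of $w$ and $\sigma$. Thresholding at a level $s'>s$ follows Jain *et al.* [2014]. As $\rho^j$ grows, the weights concentrate on a narrowing band around the decision boundary, as in the localization method of Awasthi *et al.* [2017]. Here the objective itself sets the width of the band.

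## 6 Conclusion

The better place for the outlier variable depends on the model. In logistic regression, the output space approach with $B_\lambda$ tolerates order $R$ times as many corruptions as any convex margin loss. In Poisson regression with a strong signal, the convex approach tolerates a constant fraction and the output space approach does not.

Both orderings agree with the simulations of Yang *et al.* [2013], although our constants are not explicit enough to predict those experiments. Our results assume isotropic Gaussian covariates, and we leave other designs open.

## Appendix: Proofs

Below, $\|\cdot\|$ is the Euclidean norm.

### A. Proof of Theorem 1

Fix $\kappa>0$ with $6\sqrt{3\kappa}\le0.025$, and put $\tau=e^{-\kappa R/4}$. Call an uncorrupted index *good* in either of two cases:

- $\eta_i\ge\kappa R$, and both $\log(y_i-1)$ and $\log(y_i+1)$ are within $\tau$ of $\eta_i$;
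- $\eta_i\le-\kappa R$ and $y_i=0$.

All other indices are *bad*.

If $\eta_i\ge\kappa R$, the mean $\mu=e^{\eta_i}$ is at least $\tau^{-4}$. Chebyshev's inequality gives $|\bar y_i-\mu|\le\tau\mu/4$ with probability at least $1-16\tau^2$, and this implies the condition in the first case. If $\eta_i\le-\kappa R$, then $\bar y_i\neq0$ has probability at most $\tau^4$. Also $\mathbb P(|\eta_i|<\kappa R)\le0.8\kappa$. Hence, for large $R$ and $k\le\kappa n$, at most $3\kappa n$ indices are bad, with probability at least $1-e^{-cn}$.

By (1), the increment $\ell_{\rm par}(\eta_i+h,y_i)-\ell_{\rm par}(\eta_i,y_i)$ is always at least $-|h|$. In the first good case it is at least $|h|-2\tau$. In the second it is at least $-e^{\eta_i}\ge-\tau$. So moving from $\theta^\star$ to $\theta^\star+\Delta$ increases the average loss by at least

$$\frac1n\sum_{\eta_i>0}|\langle\Delta,x_i\rangle|-\frac2n\sum_{i\text{ bad}}|\langle\Delta,x_i\rangle|-2\tau.\tag{6}$$

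Let $\|\Delta\|_*=\|\Delta\|+\|\Delta\|_1/\sqrt s$. Its unit ball has Gaussian width at most $\sqrt{2s\log 2p}$.

By the symmetry $x\mapsto-x$, the first sum in (6) keeps its law, as a process in $\Delta$, if the indices are instead selected by independent fair coins. Symmetrization, contraction and Gaussian concentration then bound the first term below by $\|\Delta\|/\sqrt{2\pi}-0.025\|\Delta\|_*$.

Chevet's inequality and Gaussian concentration give $\sum_i\langle\Delta,x_i\rangle^2\le9n\|\Delta\|_*^2$. By Cauchy–Schwarz, the second term of (6) is then at most $0.025\|\Delta\|_*$ in size. Both bounds hold for all $\Delta$ with probability at least $1-Ce^{-cn}$.

The penalty increases by at least $0.1(\|\Delta\|_1/\sqrt s-2\|\Delta\|)$. The objective therefore increases by at least $0.14\|\Delta\|-2\tau$. Minimizers thus exist and satisfy $\|\Delta\|\le15\tau$. ∎

### B. Proof of Theorem 2

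Put $D_0=c_0\min(R_0,R_0^3k/n)$ with $c_0\le1/2$ small, and $r=R_0-D_0\ge1$. We corrupt a sample with parameter $R_0$ so that its estimate is no larger than that of a clean sample with parameter $r$.

**Coupling.** Use the same covariates for both samples, and independent uniform variables $U_i$. The observations with negative margin are

$$E=\{i:U_i<\sigma(-R_0|x_i|)\}\quad\text{and}\quad E'=\{i:U_i<\sigma(-r|x_i|)\}\supset E,$$

respectively. Let $m_i'=\pm|x_i|$ be the margins $(2y_i-1)x_i$ of the second sample, and let $M'=\sum_im_i'$. With probability at least $0.9$:

1. $\sum_{E'\setminus E}|x_i|\le k/24$;
2. at least $k$ indices outside $E'$ have $|x_i|\in(1/4,1/2]$;
3. $M'>k$ and $\sum_{m_i'>1/2}m_i'\ge\frac34M'$.

The first follows from Markov's inequality, since the expectation is at most $nD_0\int x^2e^{-R_0|x|/2}dx\le Cc_0k$. The others follow from Chebyshev's inequality and $1\le k\le cn$. For the third, note that $\mathbb Em'=\mathbb E|x|\tanh(r|x|/2)\ge c$, and that monotonicity of $\tanh$ gives

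$$\mathbb E[m';m'>\tfrac12]\ge\mathbb E\big[|x|\tanh(r|x|/2);|x|>\tfrac12\big]\ge e^{-1/8}\,\mathbb Em'.$$

**The attack.** In the first sample, flip the labels in $E'\setminus E$ with $|x_i|>1/4$. There are at most $k/6$ of them. Also flip a set $F$ of $\lceil k/2\rceil$ indices from item 2. This uses at most $k$ flips.

The resulting margins $m_i$ differ from $m_i'$ on two sets. On $F$ they have become negative, and on $D=\{i\in E'\setminus E:|x_i|\le1/4\}$ they are positive. Writing $S_F,S_D$ for the sums of $|x_i|$ over these sets, we have $S_F\ge k/8\ge3S_D$. Put $\kappa=\sum_im_i/M'$. Then

$$0<\kappa<1,\qquad(1-\kappa)M'=2(S_F-S_D)\ge\tfrac43S_F.$$

**Comparison.** The signed measure $\nu=\sum_im_i\delta_{m_i}-\kappa\sum_im_i'\delta_{m_i'}$ has total mass zero. We claim that $\nu(t,\infty)\ge0$ for every $t$.

- For $t\ge1/2$, the two samples have the same margins above $t$, and $\kappa<1$.
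- For $0\le t<1/2$, we have $\nu(t,\infty)\ge(1-\kappa)\frac34M'-S_F\ge0$.
- For $t<0$, we have $\nu(t,\infty)=\sum_{m_i\le t}|m_i|-\kappa\sum_{m_i'\le t}|m_i'|$. If $t<-1/4$, the set $D$ contributes nothing. Otherwise all of $F$ contributes to the first sum, and $S_F\ge S_D$.

It follows that $\int\psi\,d\nu\ge0$ for every nondecreasing $\psi$. Apply this to $\psi(m)=\phi'_+(am)$ for $a>0$, and integrate over $a$. Let $G_1$ and $G_2$ be the objectives for the corrupted first sample and the clean second sample. Since $P$ is nondecreasing on $[0,\infty)$,

$$G_1(a)-G_1(a')\ge\kappa\big(G_2(a)-G_2(a')\big)\qquad\text{for }0\le a'\le a\text{ with }P(a)<\infty.$$

If the second estimate is $a'\ge0$, the right side is nonnegative, so the first estimate is at most $a'$. The two errors therefore cannot both be less than $D_0/2$. One of them is at least $D_0/2$ with probability at least $0.45$. ∎

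### C. Proof of Theorem 3

If the domain of $B$ lies in $[0,1]$, then $0\le b\le1$. For $y\in\{0,1\}$, the clipped response in (1) is then $b(t-\lambda)+yw(t)$. Fisher consistency thus means $\sigma(t)=b(t-\lambda)+\sigma(t)w(t)$. This gives (2), and it can be rewritten as

$$b(t-\lambda)=e^t\big(1-b(t+\lambda)\big).\tag{7}$$

Let $b_\lambda(t)=\mathbb E\sigma(t+\sqrt{2\lambda}Z)\in(0,1)$ and $V\sim N(-\lambda,2\lambda)$. Multiplying the density of $V$ by $e^v$ gives the density of $N(\lambda,2\lambda)$. This is the familiar symmetry of Gaussian log-likelihood ratios [Chung *et al.*, 2001]. Since $\sigma(v)=e^v(1-\sigma(v))$,

$$b_\lambda(t-\lambda)=e^t\,\mathbb E\big[e^V(1-\sigma(t+V))\big]=e^t\big(1-b_\lambda(t+\lambda)\big).$$

So $b_\lambda$ solves (7). Another function $b$ solves it exactly when $\beta=b-b_\lambda$ satisfies $\beta(t-\lambda)=-e^t\beta(t+\lambda)$. The identity $e^{-(t-\lambda)^2/4\lambda}=e^te^{-(t+\lambda)^2/4\lambda}$ turns this into the stated condition on $\chi$. ∎

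### D. Two lemmas

For $B_\lambda$ we have $w(t)=\int_{-\lambda}^\lambda\mathbb E\sigma'(t+v+\sqrt{2\lambda}Z)\,dv$. Hence

$$w\le1,\qquad w\asymp\sigma'\asymp e^{-|t|},\qquad|w'|+|w''|\le Ce^{-|t|}.$$

Put $\omega(t)=tw(t)$ and $u^\star=\theta^\star/R$. For $\theta=\rho u$, let $\vartheta$ be the angle between $u$ and $u^\star$, and set

$$\alpha=\|u-u^\star\|,\qquad a=\rho\alpha,\qquad q=\log(\rho/R).$$

Write $\Delta=\theta-\theta^\star=\kappa\theta^\star+\Delta_\perp$ with $\Delta_\perp\perp\theta^\star$, and define $\|\Delta\|_R=|\kappa|+\|\Delta_\perp\|$. We have $\rho\cos\vartheta=(1+\kappa)R$ and $\rho\sin\vartheta=\|\Delta_\perp\|$. Therefore $\|\Delta\|_R\asymp a+|q|$ whenever either side is below a small constant.

Suppose that $\|\Delta\|_R\le1/2$, and let $\theta_\tau=\theta^\star+\tau\Delta$ for $\tau\in[0,1]$. Then $\|\theta_\tau\|\in[R/2,2R]$ and $\Delta=(\kappa\theta_\tau+\Delta_\perp)/(1+\tau\kappa)$, so

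$$|\langle\Delta,x\rangle|\le2|\kappa|\,|\langle\theta_\tau,x\rangle|+2|\langle\Delta_\perp,x\rangle|.\tag{8}$$

Let $g=\nabla\mathcal L$, and let $\bar g,\bar g_\perp,\bar g_r$ be the expectations of $g,g_\perp,g_r$ for clean data.

**Lemma 1.** *Let $1/3\le\rho\le3R$ and $a\le1/4$. Then:*

(a) *$\bar g_\perp=-\beta(I-uu^\top)u^\star$ for some $\beta\in[c,1/2]$;*

(b) *$|\bar g_r-h|\le Ca^2$, where $h$ has the sign of $q$ and $|h|\asymp\min(1,|q|)$.*

*Proof.* Put $z=\langle u,x\rangle$ and $z^\star=\langle u^\star,x\rangle$. Then $z=z^\star\cos\vartheta+Z\sin\vartheta$, with $Z$ standard normal and independent of $z^\star$.

Gaussian integration by parts in $u^\perp$ gives (a) with $\beta=R\,\mathbb E[w(\rho z)\sigma'(Rz^\star)]\le1/\sqrt{2\pi}$. The event $\{|z^\star|\le1/R,\ |Z|\le1\}$ has probability at least $c/R$, and on it $|\rho z|\le4$. Hence $\beta\ge c$.

For (b), note that $\bar g_r=\rho\,\mathbb E[\omega(\rho z)(\sigma(\rho z)-\sigma(Rz^\star))]$. With $\varphi$ the standard normal density, its value at $u=u^\star$ is

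$$h=\int\omega(t)\big(\sigma(t)-\sigma(e^{-q}t)\big)\varphi(t/\rho)\,dt.$$

The integrand has the sign of $q$. The difference of sigmoids is at most $\min(1,|q|)$ in size, and at least a constant times this on $[1,2]$. This gives the size of $h$. Conditioning on $z^\star$ and applying Taylor's formula,

$$|\bar g_r-h|\le\int\big|\mathbb E\,\omega(t\cos\vartheta+\rho Z\sin\vartheta)-\omega(t)\big|\,dt\le C\rho^2\sin^2\vartheta\,\|\omega''\|_{L^1}+C(1-\cos\vartheta)\|t\omega'\|_{L^1}.$$

This is at most $Ca^2$, because $\sin\vartheta\le\alpha$ and $1-\cos\vartheta=\alpha^2/2\le9a^2/2$. ∎

Now define

$$\zeta=\sqrt{\frac{Rd}n}+\frac{Rk}n\sqrt{\log\frac n{Rk}},\qquad\xi=\sqrt{\frac{R\log(1/\delta)}n}+\frac{R(k+d)}n.$$

Then $\zeta^2\le C\xi$, and $\zeta$ is as small as we wish when $C_0$ is large. The right side of (4) is $C(\zeta+R\xi)$. Let $\mathcal L_0$ be the empirical loss with clean labels.

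**Lemma 2.** *Let $s'=C_1s$ for a constant $C_1\ge2$. With probability at least $1-\delta$, the following hold for all $s'$-sparse $\theta$ with $1/3\le\rho\le3R$, all $3s'$-sparse unit vectors $v$, and all index sets $T$ with $|T|\le k$:*

(i) $\frac1n\sum_{i\in T}e^{-|\langle\theta,x_i\rangle|}|\langle v,x_i\rangle|\le C\zeta/\rho$;

(ii) $|\langle g-\bar g,v\rangle|\le C\zeta/\rho$ *and* $|g_r-\bar g_r|\le C\zeta$;

(iii) $|g_r-\bar g_r|\le C(\xi+\zeta\|\Delta\|_R)$ *if* $\|\Delta\|_R\le1/2$;

(iv) $|\langle\frac1n\sum_i(y_i-\frac12)x_i-\beta_0u^\star,v\rangle|\le C\sqrt{(k+d)/n}$, *where* $\beta_0=\mathbb E[Z\sigma(RZ)]\ge c$.

*On the same event, every $\theta$ feasible for (3) satisfies*

(v) $\mathcal L_0(\theta)-\mathcal L_0(\theta^\star)\ge\frac cR\min(1,\|\Delta\|_R^2)-Cd/n$.

*Proof.* We bound averages at fixed $(\theta,v)$, with failure probability $e^{-Cd}$ for a large $C$. This suffices, for the following reason. On the event $\max_{i,j}|x_{ij}|\le np$, all the averages below and their means are $(np)^{O(1)}$-Lipschitz in $(\theta,v)$. A correspondingly fine net of sparse vectors has $e^{O(d)}$ elements. The total failure probability of the uniform bounds can thus be made at most $1/(2n)$.

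Write $t=\langle\theta,x\rangle$. Splitting $v$ along and across $u$ gives

$$\mathbb E\exp\big(-|t|/2+\langle v,x\rangle^2/8\big)\le C/\rho.\tag{9}$$

(i) Let $L=4\sqrt{\log(n/Rk)}$ and $X=e^{-|t|}(|\langle v,x\rangle|-L)_+$. The sum over $T$ is at most $kL+\sum_{i\le n}X_i$. By convexity of the exponential and (9),

$$\mathbb Ee^X-1\le\mathbb E\big[e^{-|t|+|\langle v,x\rangle|};\ |\langle v,x\rangle|>L\big]\le\frac{Ce^{-L^2/16}}\rho=\frac{CRk}{n\rho}.$$

Chernoff's bound gives $\sum_iX_i\le CRk/\rho+Cd$, which proves (i).

(ii) By (9), the $m$-th absolute moment of $w(t)(\sigma(t)-\bar y)\langle v,x\rangle$ is at most $C^mm!/\rho$. Bernstein's inequality bounds the clean deviation by $C(\sqrt{d/(n\rho)}+d/n)$, and (i) bounds the effect of the flips.

For clean data, $g_r$ is $\rho$ times the average of $f_\theta=\omega(t)(\sigma(t)-\bar y)$. This variable is bounded and has variance at most $C/\rho$, so the same deviation bound applies to its average. The flips change $g_r$ by at most $C\rho k/n$.

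(iii) We have $|\partial_tf|^2\le Ce^{-|t|}$. Integrating along $\theta_\tau$ and using (8) and (9) gives $\mathbb E(f_\theta-f_{\theta^\star})^2\le C\|\Delta\|_R^2/R$. By Bernstein's inequality, the average of $f_\theta-f_{\theta^\star}$ deviates from its mean by at most $C(\|\Delta\|_R\sqrt{d/(nR)}+d/n)$. The single average of $f_{\theta^\star}$ deviates by at most $C\xi/R$ with probability $1-\delta/2$. Multiply by $\rho$ and add the effect of the flips.

(iv) The clean summands are sub-Gaussian with mean $\beta_0\langle u^\star,v\rangle$. The flips contribute at most $C\sqrt{k/n}$, by Cauchy–Schwarz and $\sum_i\langle v,x_i\rangle^2\le Cn$.

(v) With $\eta=\langle\theta^\star,x\rangle$, the excess loss of a clean observation is $\int_\eta^tw(r)(\sigma(r)-\bar y)\,dr$. Since $w\asymp\sigma'$, it is at most $C|\sigma(t)-\sigma(\eta)|$ in size, and its conditional mean is at least $c(\sigma(t)-\sigma(\eta))^2$. Bernstein's inequality gives

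$$\mathcal L_0(\theta)-\mathcal L_0(\theta^\star)\ge c\,\mathbb E(\sigma(t)-\sigma(\eta))^2-Cd/n.$$

Now $t-\eta=\kappa\eta+\|\Delta_\perp\|Z$, with $Z$ standard normal and independent of $\eta$. With probability at least $c/R$ we have $\eta\in[1/2,1]$, $|Z|\ge1$ and $\kappa Z\ge0$. On this event $|\sigma(t)-\sigma(\eta)|\ge c\min(1,\|\Delta\|_R)$. ∎

### E. Proof of Theorem 4

Work on the event of Lemma 2, with $\theta=\widehat\theta$. Flipping label $i$ changes its excess loss by $\pm\int_{\eta_i}^{t_i}w$, where $t_i=\langle\theta,x_i\rangle$. This is bounded by a constant. So optimality and (v) give

$$\min(1,\|\Delta\|_R^2)\le CR(k+d)/n,$$

and in particular $\|\Delta\|_R\le1/2$.

We can now bound the flips more sharply. If $T$ is the flipped set, then (8) and (i) give

$$\frac1n\sum_{i\in T}\int_0^1w(\langle\theta_\tau,x_i\rangle)\,|\langle\Delta,x_i\rangle|\,d\tau\le C|\kappa|\frac kn+C\|\Delta_\perp\|\frac\zeta R\le\frac{C\zeta\|\Delta\|_R}R.$$

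Using (v) again, $\|\Delta\|_R^2\le C\zeta^2+C\zeta\|\Delta\|_R$. Hence $\|\Delta\|_R\le C\zeta$ and $a+|q|\le C\zeta$.

Since $\rho\le2R<n$, small rescalings of $\widehat\theta$ are feasible, and so $g_r=0$. Lemma 1(b) and (iii) then give $|q|\le C(\zeta^2+\xi)\le C\xi$. Finally,

$$\|\widehat\theta-\theta^\star\|\le a+|\rho-R|\le C(\zeta+R\xi).\qquad∎$$

### F. Proof of Theorem 5

It suffices to obtain each term separately. Let $\theta_0=(R_0/2,0,\dots,0)$ and $\eta=\langle\theta_0,x\rangle$. The Kullback–Leibler divergence between labels with parameters $\eta+h$ and $\eta$ is at most $h^2e^{|h|-|\eta|}$.

*First term.* By the sparse Varshamov–Gilbert bound [Raskutti *et al.*, 2011], there are at least $p^{cs}$ unit vectors $v$ that are $(s-1)$-sparse, vanish in the first coordinate, and have mutual distances at least $1/2$. For $r\le1$, the clean sample at $\theta_0+rv$ has divergence at most $Cnr^2/R_0$ from the one at $\theta_0$. Apply Fano's inequality with $r^2=cR_0d/n$, using $d\le2s\log p$.

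*Second term.* For $0<\kappa\le1/2$, the clean samples at $(1+\kappa)\theta_0$ and $\theta_0$ have divergence at most $Cn\kappa^2/R_0$. Apply Le Cam's two-point bound with $\kappa=c\sqrt{R_0/n}$.

*Third term.* We have $\mathbb E|\sigma((1+\kappa)\eta)-\sigma(\eta)|\le C\kappa/R_0$. For $\kappa=cR_0k/n$, the two samples can therefore be coupled to differ in at most $k$ labels with probability $0.9$. On that event the adversary turns one into the other. The parameters are $\kappa R_0/2$ apart. ∎

### G. Proof of Theorem 6

Let $Q=\min(R/2,\sqrt{\log n})$ and $\tau=Q/16$. By assumption, $Q$ exceeds a large constant. Call index $i$ *outer* if $|x_i|>\tau$, and *inner* otherwise.

**The attack.** Generate samples $y^+$ and $y^-$ with parameters $R$ and $-R$ on the same covariates. At each outer index, set the response to $0$ in the sample whose parameter has the sign of $x_i$. In the other sample, set it to a nonnegative integer $J\ge b(\frac32R\max_i|x_i|+\lambda)$.

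Let $S=\sum_{\rm inner}|y_i^+-y_i^-|$. By Gaussian tail bounds and the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:

- there are at most $ne^{-\tau^2/2}\le k$ outer indices;
- each of $(\tau+1,\infty)$ and $(-\infty,-\tau-1)$ contains at least $ne^{-\tau^2}$ covariates;
- at least $ne^{-Q^2/2}/(4Q)$ indices have $|x_i|\ge Q$;
- $S\le Cne^{R\tau}$, $\sum_ix_i^2\le2n$, and $\max_i|x_i|\le2\sqrt{\log n}\le2e^{R/2}$.

On this event, suppose that the two objectives have global minimizers $a_+$ and $a_-$ within $R/2$ of $R$ and $-R$. A contradiction will prove the theorem, since one of the two cases then fails with probability at least $0.45$.

Let $f=\max(b,0)$, $b_0=\min(b,0)$ and $\Gamma(t,y)=\operatorname{clip}(y;f(t-\lambda),f(t+\lambda))$. For $y\ge0$, (1) reads

$$\partial_t\ell_{\rm out}=e^t-\Gamma(t,y)-b_0(t+\lambda),\qquad-|t|\le b_0(t+\lambda)\le0.$$

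Let $I_i=[l_i,r_i]$ be the interval with endpoints $a_\pm x_i$. Then $l_i\le0$, $r_i\ge R|x_i|/2$ and $|I_i|\le3R|x_i|$. Define $\lambda_0=\min(2\lambda,1)$ and

$$W_i=\int_{I_i}\big(f(t+\lambda)-f(t-\lambda)\big)dt=\int\big|[v-\lambda,v+\lambda]\cap I_i\big|\,df(v).\tag{10}$$

**Step 1: the function $f$ grows slowly.** Compare each objective at $a_+$ and at $a_-$, and add the two inequalities. All terms that do not involve the responses cancel, leaving

$$\sum_{\rm outer}W_i\le\sum_{\rm inner}\int_{I_i}|\Gamma(t,y_i^+)-\Gamma(t,y_i^-)|\,dt.$$

The integrand is the length of the set of $y$ between $y_i^-$ and $y_i^+$ with $f(t-\lambda)<y<f(t+\lambda)$. For fixed $y$, this condition holds on a set of $t$ of length at most $2\lambda$. Each integral is thus at most $|y_i^+-y_i^-|\min(2\lambda,3R\tau)$, and

$$\sum_{\rm outer}W_i\le3R\tau\lambda_0S.\tag{11}$$

**Step 2: slow growth contradicts optimality.** Moving toward zero does not increase the penalty. So the derivative of the first empirical loss at $a_+$ is nonpositive, and that of the second at $a_-$ is nonnegative. Subtracting gives

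$$\sum_i|x_i|(e^{r_i}-e^{l_i})\le\sum_i|x_i|V_i+\tfrac32R\sum_ix_i^2.\tag{12}$$

Here $V_i=\Gamma(r_i,y)-\Gamma(l_i,y')$, where $y$ is the response in the sample whose parameter has the sign of $x_i$, and $y'$ is the other response.

For outer $i$, (10) gives $V_i=f(r_i-\lambda)-f(l_i+\lambda)\le W_i/\lambda_0$. For inner $i$,

$$V_i\le|y_i^+-y_i^-|+\max_\pm\big(f(r_i\pm\lambda)-f(l_i\pm\lambda)\big).$$

Take any $j$ such that $x_j$ has the sign of $x_i$ and $|x_j|>\tau+1$. Then $I_j\supset[l_i-1,r_i+1]$. For $v\in I_i\pm\lambda$, the interval $[v-\lambda,v+\lambda]$ has an endpoint in $I_i$, so it meets $I_j$ in length at least $\lambda_0$. By (10), the maximum above is at most $W_j/\lambda_0$. Averaging over such $j$ and using (11) bounds it by $3R\tau Se^{\tau^2}/n$.

The right side of (12) is therefore at most

$$CnR^2e^{R/2+R\tau+\tau^2}\le CnR^2e^{R/2+RQ/8}.$$

Every term on the left is nonnegative, and the indices with $|x_i|\ge Q$ contribute at least

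$$\tfrac n8e^{RQ/2-Q^2/2}\ge\tfrac n8e^{RQ/4}.$$

For large $Q$ these bounds are incompatible. ∎

### H. Proof of Theorem 7

**Thresholding.** Let $z$ be $s$-sparse, and let $I$ consist of its support together with the coordinates of $v$ kept by $H$. Then

$$\|H(v)-z\|\le(1+\nu)\|v_I-z\|,\qquad\nu=\sqrt{s/(s'-s)}.\tag{13}$$

This is trivial if $s'\ge p$. Otherwise, let $m$ be the smallest kept magnitude. Then $\|v_I-H(v)\|^2\le sm^2$ and $(s'-s)m^2\le\|v_I-z\|^2$, which gives (13).

We work on the event of Lemma 2 and show that the region

$$a\le a_*,\qquad1/3\le\rho\le3R$$

is invariant. The constants are chosen in the order $C_1$, $\gamma$, $a_*$, $C_0$. By (iv) and (13), the starting point lies in this region. A superscript $+$ denotes the next iterate.

**Direction.** By Lemma 1(a), $u-\bar g_\perp=(1-\beta\cos\vartheta)u+\beta u^\star$. Its distance from $z=(1+\beta-\beta\cos\vartheta)u^\star$ is $(1-\beta\cos\vartheta)\alpha$, and $\|z\|\ge1$. By (ii) and (13),

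$$\|H(u-g_\perp)-z\|\le\alpha':=(1+\nu)\big((1-c)\alpha+C\zeta/\rho\big).$$

Non-zero vectors satisfy $\big\|v/\|v\|-z/\|z\|\big\|\le\|v-z\|/\sqrt{\|v\|\|z\|}$. Hence $\alpha^+\le\alpha'/\sqrt{1-\alpha'}$. For large $C_1$ and small $a_*$ and $\zeta$, this gives

$$\alpha^+\le(1-c_1)\alpha+C\zeta/\rho$$

with a constant $c_1>0$.

By Lemma 1(b) and (ii), $|g_r|\le C$. Choose $\gamma$ so small that

$$e^{\gamma|g_r|}\le\tfrac32,\qquad e^{\gamma|g_r|}(1-c_1)\le1-\tfrac{c_1}2,\qquad\gamma|h|\le|q|.$$

Then

$$a^+\le(1-c_1/2)\,a+C\zeta,\tag{14}$$

which preserves $a\le a_*$.

**Norm.** Since $q^+=q-\gamma g_r$, Lemma 1(b) gives

$$|q^+|\le|q|-c\gamma\min(1,|q|)+C\gamma\big(a^2+|g_r-\bar g_r|\big).\tag{15}$$

If $\rho\in[1/2,2R]$, then $\rho^+\in[1/3,3R]$. Otherwise $|q|\ge\log2$, so $g_r$ has the sign of $q$ when $a_*$ and $\zeta$ are small. In that case $\rho$ moves toward $R$ by a factor of at most $3/2$. The region is therefore invariant.

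**Convergence.** Note that $\zeta,\xi\ge cn^{-1/2}$, and that $|q|\le\log(3n)$ throughout. By (14), $a\le C\zeta$ after $C\log n$ steps. By (15) and (ii), $|q|\le C\zeta$ after $C\log n$ more.

From then on $\|\Delta\|_R\le C\zeta$, so (iii) bounds the last bracket in (15) by $C\xi$. After a further $C\log n$ steps, $|q|\le C\xi$. All later iterates satisfy $\|\rho u-\theta^\star\|\le a+|\rho-R|\le C(\zeta+R\xi)$. ∎
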